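# The price of unknown normal dependence in two-stage testing of multiple mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** ScreenMin tests $m$ potential mediators after screening them on the smaller of two $p$-values. Its guarantees assume that all $2m$ $p$-values are independent, and Djordjilović, Hemerik and Thoresen (2019) left open how far this can be relaxed. We show that independence within each pair is not enough: with the default or the adaptive threshold, the familywise error rate (FWER) can tend to one. We then consider all procedures that use only the $p$-values and control the FWER whenever the statistics of the true hypotheses are jointly normal with unit variances. Power is measured, as $m\to\infty$, on independent normal data with $m^\sigma$ mediators, $m^\kappa$ variables having a single link, and signal-to-noise ratio $\sqrt{2r\log m}$. If each pair is known to be independent, the sharp boundary is $r=\max\{\kappa,\ 1/2+(\sqrt2-1)\sigma/4\}$. Below it, every valid procedure has limiting power at most the nominal level. Above it, an explicit procedure with finite sample FWER control has power tending to one. We also find the sharp boundary when no independence at all is assumed.

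## 1 Introduction

Exploratory mediation analysis looks among many variables $M_1,\ldots,M_m$ for those that may carry the effect of an exposure $X$ to an outcome $Y$. It is common to fit a mediator model and an outcome model for each variable separately. This gives a $p$-value $p_{i1}$ for the hypothesis $H_{i1}$ that $M_i$ is independent of $X$, and a $p$-value $p_{i2}$ for the hypothesis $H_{i2}$ that $M_i$ is independent of $Y$ given $X$. The task is to test the union hypotheses $H_i=H_{i1}\cup H_{i2}$ with FWER at most $\alpha\in(0,1)$.

Let $\overline p_i$ and $\underline p_i$ be the larger and the smaller entry in row $i$ of the $m\times2$ matrix of $p$-values. The Bonferroni rule $\overline p_i\le\alpha/m$ is always valid, but it is very conservative when most component hypotheses are true. Djordjilović et al. (2019) proposed the following remedy.

**Procedure 1 (ScreenMin).** Given a threshold $c$, put $S(c)=\{i:\underline p_i\le c\}$. Reject $H_i$ if $i\in S(c)$ and $\overline p_i\le\alpha/|S(c)|$.

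The default threshold is $c=\alpha/m$. Djordjilović, Hemerik and Thoresen (2019), henceforth DHT, studied the choice of $c$. They recommended the adaptive threshold of Wang et al. (2022),
$$
\gamma=\max\{c\in\{\alpha/m,\ldots,\alpha/2,\alpha\}:c\,|S(c)|\le\alpha\},
$$
with $H_i$ rejected when $\overline p_i\le\gamma$. Their analysis assumes that all $p$-values are independent. They regard independence of the two columns as a consequence of correct model specification, and independence between rows as often unrealistic. Their simulations with equicorrelated columns show no loss of error control, and they pose the relaxation of independence as an open question.

In this work we determine, for normal statistics and to first order, how much of the gain from screening survives unknown dependence. We first show that correctly specified marginal models need not make the columns independent, and that the FWER of both thresholds can then tend to one. Our main result is a lower bound for all procedures that use only the $p$-values. We match it with a single procedure, for every finite mixture of normal signal types that is not exactly on the boundary.

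As an illustration, suppose that a fixed fraction of the variables are mediators and at most $\sqrt m$ have a single link. Write the signal-to-noise ratio (SNR) as $\sqrt{2r\log m}$, so that $r$ is proportional to the sample size. Under independence $r>1/2$ suffices, while the Bonferroni boundary is $r=1$. Protection against unknown normal dependence between rows moves the boundary to exactly $(1+\sqrt2)/4\approx0.604$. Protection against dependence within rows as well moves it to exactly $(5+\sqrt{17})/12\approx0.760$.

The closest guarantee under dependence is that of Bogomolov and Heller (2018), adapted to mediation by Sampson et al. (2018). It allows arbitrary dependence within columns, but requires each null $p$-value to be independent of the whole other column. Tran (2026) uniformly improves the adaptive threshold under full independence. Liu and Lin (2026) obtain minimax results for estimating the type I error, with independence within rows and asymptotic control of the false discovery rate. Normal factor models with opposing loadings have been used as counterexamples for other procedures by Dobriban (2026) and Zhang (2026). Our validity proof adapts an interpolation argument for level sets of Gaussian fields (Chatterjee, 2009; Chatterjee, Dembo and Ding, 2013; Ding, Eldan and Zhai, 2015). For the dependence classes studied here, we know of no earlier sharp lower bound, and of no earlier procedure proved to improve on the Bonferroni boundary.

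## 2 Notation and setup

Row $i$ consists of statistics $Z_i=(Z_{i1},Z_{i2})$, with one-sided $p$-values $p_{ij}=1-\Phi(Z_{ij})$. A procedure is a possibly randomized function of $Z=(Z_1,\ldots,Z_m)$ that returns a rejection set $R$. If $I_0$ indexes the true union hypotheses, the FWER is $\Pr(R\cap I_0\ne\emptyset)$. The set of null means is
$$
\mathcal N=\{\mu\in[0,\infty)^2:\mu_1\mu_2=0\}.
$$
We write $L=\sqrt{2\log m}$. All limits are taken as $m\to\infty$ with $\alpha$ fixed.

**Error control.** We consider two classes of models.

- In $\mathcal C_\infty$, the rows $i\in I_0$ satisfy $Z_i=\mu_i+\varepsilon_i$ with $\mu_i\in\mathcal N$. Their errors $\varepsilon_{ij}$ are jointly normal with mean zero, variance one and arbitrary correlations.
- In $\mathcal C_2$, in addition, $\varepsilon_{i1}$ and $\varepsilon_{i2}$ are independent for each $i\in I_0$.

As with the Bonferroni guarantee, nothing is assumed about the rows of false hypotheses. The subscript $q\in\{2,\infty\}$ refers to the norm $\|\cdot\|_q$ on $\mathbb R^2$ that governs the class. A procedure is *valid* on a class if its FWER is at most $\alpha$ for every member.

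The freedom given to the false rows can be exchanged for a small approximation error. In the class $\mathcal C_q^\delta$, *every* row has the form $Z_i=\mu_i+\varepsilon_i+b_i$. Here $\mu_i\in[0,\infty)^2$, the whole error array is as in $\mathcal C_q$, and the $b_i$ are random vectors with $\|b_i\|_2\le\delta$. The hypothesis $H_i$ is true when $\mu_i\in\mathcal N$.

**Power.** Power is evaluated on independent data, in the usual calibration for sparse mixtures (Donoho and Jin, 2004). Each row independently receives a type $l$ from a fixed finite list, with probability $\pi_l$, and is drawn from $\mathsf N(L\theta_l,I)$. The vectors $\theta_l\in[0,\infty)^2$ are fixed, and $m\pi_l=m^{\beta_l+o(1)}$ with $\beta_l\in[0,1]$.

One type is the *target*. We denote its parameters by $\pi,\theta,\sigma$ and assume $\theta\in(0,\infty)^2$ and $\sigma>0$. The *power* is the expected number of rejected rows of the target type, divided by $m\pi$.

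The equal-SNR model of DHT corresponds to the *four-type model*. Its types are $(0,0)$, $(0,\sqrt r)$, $(\sqrt r,0)$ and the target $(\sqrt r,\sqrt r)$, with exponents $1,\kappa,\kappa,\sigma$.

## 3 FWER under dependence between rows

Fix $\rho\in(0,1/2]$. Let $U_1,\ldots,U_m$ be independent standard normal variables. Independently of them, let $V_1,\ldots,V_m$ be jointly normal with standard margins and common correlation $2\rho$. For $\mu\ge0$, put
$$
Z_{i1}=\frac{U_i+V_i}{\sqrt2},\qquad Z_{i2}=\mu+\frac{U_i-V_i}{\sqrt2}.\tag{1}
$$
Every $H_i$ is true, and the two $p$-values of each row are independent. Each column is equicorrelated with coefficient $\rho$, as in the simulations of DHT. However, $\operatorname{Cov}(Z_{i1},Z_{j2})=-\rho$ for $i\neq j$.

**Proposition 1.** *In model (1), for every $\rho\in(0,1/2]$:*

*(a) if $\mu=0$, the FWER of the adaptive threshold tends to one;*

*(b) for every deterministic threshold $c=m^{-a+o(1)}$ with $a\ge1/2$, including the default, there is a sequence $\mu=\mu_m$ for which the FWER of ScreenMin tends to one.*

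Section A.1 contains the proof. Part (a) extends to the procedures of Tran (2026), since they reject at least as much.

**Example 1.** Model (1) arises from correctly specified marginal models. Let $X$ and $Y$ be independent and uniform on $\{-1,1\}$, and let $M_i=\mu Y/\sqrt n+e_i$. Given $(X,Y)$, let the $e_i$ be jointly normal with standard margins. Take them independent if $X=Y$, and with common correlation $2\rho$ if $X\ne Y$.

Each $e_i$ is independent of $(X,Y)$. Hence $M_i$ is independent of $X$, and the logistic model for $Y$ given $(X,M_i)$ is exact. For $\mu=0$, the normal linear mediator model is exact as well.

Sample $n/4$ subjects from each of the four cells of $(X,Y)$, and use the statistics
$$
Z_{i1}=n^{-1/2}\sum_kX_kM_{ki},\qquad Z_{i2}=n^{-1/2}\sum_kY_kM_{ki}.
$$
These satisfy (1), where $U_i$ and $V_i$ are the standardized sums of $X_ke_{ki}$ over the subjects with $X_k=Y_k$ and with $X_k\ne Y_k$, respectively. ∎

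## 4 A lower bound for all procedures

Proposition 1 might suggest that one should look for a better screening rule. We now show that some of the power itself has to be given up. Define
$$
f(x)=\max_l\{\beta_l-\|x-\theta_l\|_2^2\},
$$
so that about $m^{f(x)}$ rows are expected near the point $Lx$. Put
$$
\Delta_q=\inf_{\nu\in\mathcal N}\ \max_{-1\le s\le1}\Big\{(1-s^2)\|\theta-\nu\|_q^2-f\big(\nu+s(\theta-\nu)\big)\Big\}.\tag{2}
$$

**Theorem 1.** *Let $q\in\{2,\infty\}$ and suppose that $\Delta_q<0$. Every sequence of procedures valid on $\mathcal C_q$ has $\limsup\mathrm{power}\le\alpha$. The same holds for procedures valid on $\mathcal C_q^\delta$, for any fixed $\delta>0$.*

The procedures need not be monotone, symmetric or of two-stage form, and they may depend on the parameters of the mixture. The theorem therefore also covers oracle procedures.

The proof, in Section A.2, rests on the following picture. Let $\ell=\|\theta-\nu\|_q$. A group of about $m^{\ell^2}$ true rows with mean $L\nu$ can place some of its members near $L\theta$, among the mediators. If its rows were independent, the group would spread in all directions, and the screening stage could count it. A common factor can instead confine it to a thin segment, with about $m^{(1-s^2)\ell^2}$ members near $L\{\nu+s(\theta-\nu)\}$. When $\Delta_q<0$, some such group is outnumbered by other rows along its entire length.

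## 5 A procedure attaining the bound

No normal dependence can hide a group substantially better than the segment does. The following lemma makes this precise. In this section and its proofs, $\|\cdot\|=\|\cdot\|_q$.

**Lemma 1.** *Let $(\varepsilon_i)_{i\in I}$ be a finite error array as in $\mathcal C_q$. Fix $e\in\mathbb R^2$, $s\in[-1,1]$ and $\lambda>0$. The probability that both of the following events occur is at most $5\exp(-\lambda^2/2)$:*

*(i) $\|\varepsilon_i-e\|\le1$ for some $i\in I$;*

*(ii) $\big|\{j\in I:\|\varepsilon_j-se\|\le1+3\lambda\}\big|<\exp\big\{\tfrac12\big(\sqrt{1-s^2}\,\|e\|-1-4\lambda\big)_+^2\big\}$.*

Section A.3 contains the proof. A true row far from its mean must thus be accompanied by many others along the line joining the two. We reject when every possible null mean is ruled out in this way.

**Procedure 2 (Screening along segments).** For a row $i$ and a point $\nu\in\mathcal N$, put
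$$
k=\big\lceil\|\nu\|+\|Z_i-\nu\|\big\rceil+2,\qquad\lambda_k=\sqrt{2\log\{(2k+1)^7/\alpha\}},\qquad h=7+4\lambda_k.
$$
Reject $H_i$ if for every $\nu\in\mathcal N$ there is an $s\in[-1,1]$ such that
$$
\big|\{j:\|Z_j-\nu-s(Z_i-\nu)\|\le h\}\big|<\exp\Big\{\tfrac12\big(\sqrt{1-s^2}\,\|Z_i-\nu\|-h\big)_+^2\Big\}.\tag{3}
$$

Like ScreenMin, inequality (3) compares the size of a selected set with the reciprocal of a tail probability. Here the selected set may depend on the null mean under consideration. The procedure uses no information about the correlations or the mixture beyond the choice of $q$.

**Theorem 2.** *Let $q\in\{2,\infty\}$.*

*(a) For every $m$, Procedure 2 is valid on $\mathcal C_q$, and on $\mathcal C_q^\delta$ for $\delta\le1$.*

*(b) If $\Delta_q>0$, its power tends to one.*

The proof is given in Section A.4. Together, Theorems 1 and 2 show that the sign of (2) decides whether the target can be discovered.

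## 6 Boundaries for the four-type model

For $\sigma\in(0,1]$, define
$$
r_2(\sigma)=\frac12+\frac{\sqrt2-1}{4}\,\sigma,\qquad r_\infty(\sigma)=\frac1{1+u^2},
$$
where $u\in(0,1)$ solves
$$
\frac{4(1-u)}{1+u}+(1-u)^2=\sigma(1+u^2).\tag{4}
$$
The solution exists and is unique, because the left side decreases from $5$ to $0$ and the right side increases from $\sigma$ to $2\sigma$.

**Theorem 3.** *Consider the four-type model, and let $q\in\{2,\infty\}$ and $r^*=\max\{\kappa,r_q(\sigma)\}$. If $r>r^*$, the power of Procedure 2 tends to one. If $r<r^*$, every sequence of procedures valid on $\mathcal C_q$, or on $\mathcal C_q^\delta$ for a fixed $\delta>0$, has $\limsup\mathrm{power}\le\alpha$.*

The calculation is in Section A.5. For comparison, the procedures of Bogomolov and Heller (2018) give the following (Section A.6).

**Proposition 2.** *In the four-type model, power tending to one is attainable:*

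*(a) for $r>\max\{\kappa,1/2\}$, with validity on the members of $\mathcal C_2$ whose true rows are independent;*

*(b) for $r>\max\{\kappa,\sigma,1/2\}$, with validity on the members of $\mathcal C_2$ whose true rows form two independent columns.*

**Example 2.** For $\kappa\le1/2$, the values of $r$ are as follows.

| Assumption on the true rows | $\sigma\to0$ | $\sigma=1/4$ | $\sigma=1/2$ | $\sigma=1$ |
|---|---|---|---|---|
| Full independence (sufficient) | 0.5 | 0.5 | 0.5 | 0.5 |
| Independence within rows only (sharp) | 0.5 | 0.526 | 0.552 | 0.604 |
| Arbitrary normal dependence (sharp) | 0.5 | 0.596 | 0.663 | 0.760 |
| Bonferroni, for reference | 1 | 1 | 1 | 1 |

Relative to the first line, the two sharp boundaries require up to 21% and 52% more subjects, whereas Bonferroni requires 100% more. The price grows with the number of true mediators, because they provide cover for the hidden group. It vanishes as $\sigma\to0$, even without the independence within rows on which ScreenMin is built. By Proposition 2(b), when $\sigma\le1/2$ the price is due entirely to correlation between the columns. ∎

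## 7 Discussion

The guarantee of the adaptive threshold does not extend to rows that are only internally independent. For $\kappa\le1/2$, no other function of the $p$-values can supply that guarantee and keep the boundary $1/2$. A definite part of the gain over Bonferroni nevertheless survives, even under arbitrary normal dependence, and Theorem 3 identifies it exactly.

These results have three limitations. First, the power statements are of first order and leave out the case $\Delta_q=0$. Second, Procedure 2 serves to prove that the lower bound is sharp. Its constants are large ($h>28$ at $\alpha=0.05$), and we do not propose it for studies of realistic size. Third, the lower bound concerns procedures that see only the $p$-values. Individual-level data carry information about the correlations, and Example 1 suggests using them to check whether the correlation among the mediators changes with exposure and outcome.

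## A Technical details

We repeatedly use $1-\Phi(xL)=m^{-x^2+o(1)}$ for $x>0$, and $2\{1-\Phi(x)\}\le\exp(-x^2/2)$ for $x\ge0$. The standard normal density on $\mathbb R^2$ is denoted by $\varphi$.

### A.1 Proof of Proposition 1

Choose $v$ with $(1-\rho)/(2-\rho)<v<1/2$, so that $1-v/(1-\rho)<v$. For part (a), set $a=v$ and $c=\alpha/\lceil m^v\rceil$. In both parts take $\mu=(\sqrt a-\sqrt v)L$.

Write $V_i=\sqrt{2\rho}\,\eta+\sqrt{1-2\rho}\,\zeta_i$ with independent standard normal $\eta$ and $\zeta_i$. Given $\eta$, the variable $Z_{ij}-\mathrm EZ_{ij}$ is normal with mean $\pm\sqrt\rho\,\eta$ and variance $1-\rho$. Row $i$ is selected only if this variable exceeds $(\sqrt v+o(1))L$ for some $j$. Hence, uniformly over $|\eta|\le\sqrt L$,
$$
\mathrm E\big(|S(c)|\,\big|\,\eta\big)\le m^{1-v/(1-\rho)+o(1)}.
$$
By Markov's inequality, $|S(c)|\le m^v$ with probability tending to one.

Let $J$ maximize $U_i$. Then $U_J/L\to1$ in probability, and $V_J$ is standard normal. Thus both $Z_{J1}/L$ and $(Z_{J2}-\mu)/L$ tend to $1/\sqrt2$, which exceeds $\sqrt v$. With probability tending to one, therefore, $J\in S(c)$ and
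$$
\overline p_J=m^{-1/2+o_P(1)}<\alpha/\lceil m^v\rceil\le\alpha/|S(c)|.
$$
This proves (b). In (a), the same event gives $c|S(c)|\le\alpha$, so that $\gamma\ge c>\overline p_J$. ∎

### A.2 Proof of Theorem 1

Choose $\nu\in\mathcal N$ for which the maximum in (2) is negative. Put $\ell=\|\theta-\nu\|_q>0$ and $d=(\theta-\nu)/\ell$. Then $\ell^2-y^2<f(\nu+yd)$ for $|y|\le\ell$. By continuity, there is an $a>0$ such that
$$
\ell^2+3a-y^2\le f(\nu+yd)\qquad\text{for }|y|\le\ell':=\sqrt{\ell^2+2a}.\tag{5}
$$
Taking $y=0$ shows that $\ell^2+3a\le1$.

**The hidden group.** Let $d'$ be a Euclidean unit vector orthogonal to $d$, and let $\tau=L^{-1/4}$. Put $W=\xi d+\zeta d'$, with independent $\xi\sim\mathsf N(0,1-\tau^2)$ and $\zeta\sim\mathsf N(0,\tau^2)$. The density of $W$ is
$$
g(\xi d+\zeta d')=m^{o(1)}\exp\Big\{-\frac{\xi^2}{2(1-\tau^2)}-\frac{\zeta^2}{2\tau^2}\Big\},\tag{6}
$$
where the first factor is the normalizing constant.

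For $q=2$, let $\Sigma=I-\operatorname{Cov}(W)$. For $q=\infty$, let $\Sigma$ be the diagonal part of that matrix. In both cases $0\preceq\Sigma\preceq I$. Indeed, for $q=2$ the eigenvalues of $\operatorname{Cov}(W)$ are $1-\tau^2$ and $\tau^2$, and for $q=\infty$ its diagonal entries are $(1-\tau^2)d_j^2+\tau^2d_j'^2\le1$.

Let $\eta\sim\mathsf N(0,\Sigma)$, and let the $W_i$ be independent copies of $W$, independent of $\eta$. The rows $L\nu+\eta+W_i$ then satisfy the requirements on true rows in $\mathcal C_q$. Define
$$
\omega=m^{\ell^2+a-1},\qquad B=\{\xi d+\zeta d':|\xi|\le L\ell',\ |\zeta|\le2\tau L\}.
$$
We have
$$
m\omega\Pr(W\notin B)\le m^{\ell^2+a}\big(m^{-\ell^2-2a}+m^{-4}\big)\to0.\tag{7}
$$

**Marking rows of the independent mixture.** Partition $B$ into sets $B_l$ according to the first type $l$ that attains the maximum in $f(\nu+\xi d/L)$. For $\|\eta\|_2\le\sqrt L$, put
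$$
\chi_l(z)=\frac{\omega\,g(z-L\nu-\eta)\,I[z-L\nu-\eta\in B_l]}{\pi_l\,\varphi(z-L\theta_l)}.
$$
Where the indicator is nonzero, $z=L(\nu+yd)+o(L)$ uniformly, with $y=\xi/L$. There the denominator is $m^{f(\nu+yd)-1+o(1)}$, and the numerator is at most $m^{\ell^2+a-1-y^2+o(1)}$. By (5), $\chi_l\le m^{-a}$ everywhere for large $m$.

In *Experiment 1*, draw the types and $Z$ from the independent mixture. Independently, draw $\eta$ conditioned on $\|\eta\|_2\le\sqrt L$. Then mark the rows independently, a row $i$ of type $l$ with probability $\chi_l(Z_i)$. Let $G$ be the set of marked rows, and let $T$ consist of $G$ and the types of the unmarked rows.

Given $\eta$, a row has type $l$ and is marked with probability $\omega\Pr(W\in B_l)$. This does not depend on $\eta$, so $T$ is independent of $\eta$. Given $(T,\eta)$, the rows are independent, with the following laws:

- a marked row is distributed as $L\nu+\eta+W$, with $W$ conditioned to lie in $B$;
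- an unmarked row of type $l$ has density proportional to $\varphi(z-L\theta_l)\{1-\chi_l(z)\}$.

In *Experiment 2*, draw $T$ from the same law and generate the rows as just described, but without conditioning $\eta$ or the $W_i$. When $\|\eta\|_2>\sqrt L$, use $\chi_l=0$ for the unmarked rows. The total variation distance between the two laws of $(T,Z)$ is at most
$$
\Pr(\|\eta\|_2>\sqrt L)+m\omega\Pr(W\notin B),
$$
which tends to zero by (7).

**Applying validity.** Given $T$, Experiment 2 is a member of $\mathcal C_q$ with $I_0=G$. A procedure valid on $\mathcal C_q$ therefore satisfies, in Experiment 1,
$$
\Pr(R\cap G\ne\emptyset)\le\alpha+o(1).\tag{8}
$$

Validity on $\mathcal C_q^\delta$ also gives (8), as we now show. Suppose a distribution function $F$ has density within a factor $\exp(\pm x)$ of the standard normal density. Then $F/\Phi$ and $(1-F)/(1-\Phi)$ lie within the same factor, so the logits of $F$ and $\Phi$ differ by at most $2x$. The derivative of $\operatorname{logit}\Phi$ is bounded away from zero. Hence $\sup_z|\Phi^{-1}(F(z))-z|=O(x)$.

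In Experiment 2, given $(T,\eta)$, the density of an unmarked row of type $l$ is within a factor $\exp\{\pm O(m^{-a})\}$ of $\varphi(z-L\theta_l)$. The same kind of bound then holds for the marginal density of its first coordinate and the conditional density of its second. After centring, apply the map $\Phi^{-1}\circ F$ to these two distributions in turn (Rosenblatt, 1952). This produces a vector within $O(m^{-a})$ of the row whose conditional law is exactly $\mathsf N(L\theta_l,I)$.

That law does not involve $\eta$. Given $T$, the new vectors are therefore independent of each other, of $\eta$ and of the $W_i$. So for large $m$, Experiment 2 given $T$ is also a member of $\mathcal C_q^\delta$, with $G\subseteq I_0$, and (8) follows.

**Bounding the power.** We work in Experiment 1. Let $\psi(z)=\sum_l\pi_l\varphi(z-L\theta_l)$. Given $Z$, row $i$ has the target type with probability $t(Z_i)$, where $t(z)=\pi\varphi(z-L\theta)/\psi(z)$. Given $(Z,\eta)$, the rows are marked independently with probabilities $\chi(Z_i)$, where
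$$
\chi(z)=\omega\,g(z-L\nu-\eta)\,I[z-L\nu-\eta\in B]/\psi(z).
$$

Suppose that $\|z-L\theta\|_2\le\sqrt L$. Then $z-L\nu-\eta$ has coordinates $\xi=L\ell+O(\sqrt L)$ and $|\zeta|\le2\sqrt L$, so it lies in $B$ for large $m$. Since $\zeta^2/\tau^2\le4L^{3/2}=o(L^2)$, formula (6) gives $g(z-L\nu-\eta)=m^{-\ell^2+o(1)}$. As $\varphi\le1$, we obtain for large $m$
$$
\chi(z)\ge m^{a/2}\,\frac{t(z)}{m\pi}.\tag{9}
$$

Define
$$
Q=\frac1{m\pi}\sum_{i\in R}t(Z_i)\,I\big[\|Z_i-L\theta\|_2\le\sqrt L\big],\qquad\overline Q=\frac1{m\pi}\sum_{i=1}^mt(Z_i).
$$
The power is at most $\mathrm EQ+\exp(-L/2)$. By (9),
$$
\Pr(R\cap G\ne\emptyset\mid Z,R,\eta)\ge1-\exp(-m^{a/2}Q),
$$
so (8) implies $\Pr(Q>m^{-a/4})\le\alpha+o(1)$. Finally, $Q\le\overline Q$, and $\overline Q$ has mean one and variance at most $1/(m\pi)\to0$. Therefore
$$
\mathrm EQ\le m^{-a/4}+\Pr(Q>m^{-a/4})+\mathrm E|\overline Q-1|\le\alpha+o(1).\qquad∎
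$$

### A.3 Proof of Lemma 1

Write $\varepsilon_i=A_i\Gamma$ with a standard normal vector $\Gamma$. For $q=2$ the two rows of $A_i$ are orthonormal, and for $q=\infty$ they have unit length. In both cases,
$$
\|A_ix\|\le\|x\|_2,\qquad\Pr(\|\varepsilon_i\|\ge u)\le2\exp(-u^2/2)\quad(u\ge0).\tag{10}
$$
Thus $D(\varepsilon)=\min_i\|\varepsilon_i-e\|$ is a 1-Lipschitz function of $\Gamma$.

Put $t=\exp(-\lambda^2/2)$. We use the Gaussian concentration inequality (Borell, 1975): if a 1-Lipschitz function $D$ of a standard normal vector has median $D_0$, then $\Pr(D\ge D_0+\lambda)\le t$ and $\Pr(D\le D_0-\lambda)\le t$. If $\Pr(D\le1)\le t$, the lemma follows from (i) alone. Otherwise $D_0<1+\lambda$, and so
$$
\Pr(D>1+2\lambda)\le t.\tag{11}
$$
We show that in this case (ii) has probability at most $5t$.

Let $\varepsilon'$ be an independent copy of the array $\varepsilon$, and let $\bar s=\sqrt{1-s^2}$. The arrays $U=s\varepsilon+\bar s\varepsilon'$ and $V=\bar s\varepsilon-s\varepsilon'$ are independent of each other, and each has the law of $\varepsilon$. Moreover,
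$$
\varepsilon=sU+\bar sV,\qquad\varepsilon'=\bar sU-sV.
$$
Let $J$ be the first index minimizing $\|U_i-e\|$. It is independent of $V$. By (10) and (11), outside an event of probability at most $3t$ we have $\|U_J-e\|\le1+2\lambda$ and $\|V_J\|\le\lambda$. These two inequalities imply
$$
J\in K:=\{j:\|\varepsilon_j-se\|\le1+3\lambda\},\qquad\|\varepsilon'_J\|\ge u:=\bar s\|e\|-1-3\lambda.\tag{12}
$$

Event (ii) states that $|K|<\exp\{(u-\lambda)_+^2/2\}$. If $u\le\lambda$, it says that $K$ is empty, which contradicts (12). If $u>\lambda$, condition on $\varepsilon$ and apply (10) to each $\varepsilon_j'$ with $j\in K$. The probability that (ii) and (12) both hold is then at most
$$
\exp\{(u-\lambda)^2/2\}\cdot2\exp(-u^2/2)\le2t.
$$
In either case (ii) has probability at most $5t$. ∎

### A.4 Proof of Theorem 2

**(a)** In all the classes concerned, the true rows satisfy $Z_i=\mu_i+\varepsilon_i+b_i$ with $\|b_i\|\le1$. For each integer $k\ge2$, consider the $(2k+1)^5$ triples $(\bar\mu,e,s')$ with
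$$
\bar\mu,e\in\mathbb Z^2\cap[-k,k]^2,\qquad s'\in\{\cos(\pi j/2k):j=0,\ldots,2k\}.
$$
For each triple, apply Lemma 1 to the index set $\{j\in I_0:\|\mu_j-\bar\mu\|\le1\}$, with $e$, $s'$ and $\lambda_k$. The probability that (i) and (ii) both occur for some $k$ and some triple is at most
$$
5\alpha\sum_{k\ge2}(2k+1)^{-2}\le5\alpha/8.
$$
Suppose this does not happen. We show that no true hypothesis is rejected.

Fix $i\in I_0$, take $\nu=\mu_i$, and let $k$ and $h$ be as in Procedure 2. Let $\bar\mu$ and $e$ be lattice points nearest to $\mu_i$ and $\varepsilon_i$. Then $\|e-(Z_i-\mu_i)\|\le2$, and both $\|\bar\mu\|$ and $\|e\|$ are at most $k$. Given any $s\in[-1,1]$, choose a grid value $s'$ whose angle is within $1/k$ of $\arccos s$. Then
$$
|s-s'|\le1/k,\qquad\big|\sqrt{1-s^2}-\sqrt{1-s'^2}\big|\le1/k.
$$

For this triple, row $i$ makes (i) hold, so (ii) fails. Every index $j$ counted in (ii) satisfies
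$$
\begin{aligned}
\|Z_j-\mu_i-s(Z_i-\mu_i)\|&\le\|b_j\|+\|\mu_j-\mu_i\|+\|\varepsilon_j-s'e\|+|s'-s|\,\|e\|+\|e-(Z_i-\mu_i)\|\\
&\le1+2+(1+3\lambda_k)+1+2\le h.
\end{aligned}
$$
In addition,
$$
\sqrt{1-s'^2}\,\|e\|-1-4\lambda_k\ge\sqrt{1-s^2}\,\|Z_i-\mu_i\|-4-4\lambda_k\ge\sqrt{1-s^2}\,\|Z_i-\mu_i\|-h.
$$
Hence (3) fails at $\nu=\mu_i$ for every $s$, and $H_i$ is not rejected.

**(b)** Write $\Delta=\Delta_q>0$ and $C=\{x:\|x-\theta\|\le4\}$. Cover $C$ by finitely many Euclidean balls of radius $a$. Take $a>0$ so small that $f$ varies by at most $\Delta/4$ on each concentric ball $B$ of radius $2a$.

The expected number of rows with $Z_j/L\in B$ is at most $m^{\sup_Bf+o(1)}$. By Markov's inequality, with probability tending to one this number is at most $m^{\sup_Bf+\Delta/4}$ for every such $B$. On this event $E$,
$$
\big|\{j:\|Z_j/L-x\|_2\le a\}\big|\le m^{f(x)+\Delta/2}\qquad\text{for all }x\in C.\tag{13}
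$$

We claim that on $E$, for large $m$, every row with $\|Z_i-L\theta\|_2\le\sqrt L$ is rejected. Since $\mathcal N$ is a cone, we may write the candidate null mean as $L\nu$ with $\nu\in\mathcal N$.

If $\|\theta-\nu\|\ge2$, take $s=0$. Here $h=O\big(\sqrt{\log(L\|\theta-\nu\|)}\big)$. Uniformly in $\nu$, the right side of (3) is then at least $m^{4-o(1)}$, which exceeds $m$.

If $\|\theta-\nu\|<2$, then $h=O(\sqrt{\log L})$. Take $s$ attaining the maximum in (2), and let $x=\nu+s(\theta-\nu)\in C$. Uniformly in $\nu$, the right side of (3) is
$$
m^{(1-s^2)\|\theta-\nu\|^2+o(1)}\ge m^{f(x)+\Delta-o(1)}.
$$
The rows counted on the left side lie within $o(L)$ of $Lx$. So (13) gives (3), and the claim follows.

The number of target rows, divided by $m\pi$, tends to one in mean square. The expected number of target rows farther than $\sqrt L$ from $L\theta$ is $m\pi\exp(-L/2)$. Since $\Pr(E)\to1$, the power tends to one. ∎

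### A.5 Proof of Theorem 3

By Theorems 1 and 2, it suffices to find the sign of $\Delta_q$. By symmetry we may take $\nu=\sqrt r\,(0,1-y)$ with $y\le1$. Put $w=1-s\in[0,2]$ and $N=\|(1,y)\|_q^2\ge1$. Then
$$
\nu+s(\theta-\nu)=\sqrt r\,(1-w,\,1-wy),\qquad(1-s^2)\|\theta-\nu\|_q^2=rN(2w-w^2).
$$
The expression in braces in (2) is a minimum of four terms, one for each type. The two types with a single link contribute
$$
r\{N(2w-w^2)+(1-w)^2+w^2y^2\}-\kappa,\qquad r\{N(2w-w^2)+w^2+(1-wy)^2\}-\kappa.
$$
Since $N\ge1$ and $y\le1$, both are at least $r-\kappa$. At $y=0$ the first equals $r-\kappa$ for all $w$. Hence $\Delta_q<0$ if $r<\kappa$.

The other two terms are $rA-1$ and $rB-\sigma$, where
$$
A=N(2w-w^2)+(1-w)^2+(1-wy)^2,\qquad B=N(2w-w^2)+w^2(1+y^2).
$$
Write $r_q=r_q(\sigma)$. We prove two statements:

- **(U)** For every $y\le1$ there is a $w\in[0,2]$ with $A\ge1/r_q$ and $B\ge\sigma/r_q$.
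- **(L)** There is a $y\le1$ such that every $w\in[0,2]$ has $A\le1/r_q$ or $B\le\sigma/r_q$.

For $r>\max\{\kappa,r_q\}$, (U) gives $\Delta_q\ge\min\{r-\kappa,\ \sigma(r/r_q-1)\}>0$. For $r<r_q$, (L) gives $\Delta_q\le\sigma(r/r_q-1)<0$.

**The case $q=2$.** Here $N=1+y^2$, so
$$
A=2-2wy(1-y),\qquad B=2w(1+y^2).
$$
Let $k=(\sqrt2-1)/2$. Then $2=1/r_2+k\sigma/r_2$, and
$$
A+kB=2+2w(1+k)\{y-(\sqrt2-1)\}^2.
$$
For (U), choose $w$ with $B=\sigma/r_2$, which is possible because $\sigma/r_2\le2$. The identity then gives $A\ge1/r_2$. For (L), take $y=\sqrt2-1$. Then $A+kB=2$ for all $w$, so $A>1/r_2$ and $B>\sigma/r_2$ cannot both hold.

**The case $q=\infty$.** Here
$$
A\ge1+(1-wy)^2,\qquad B\ge2w+w^2y^2,
$$
with equality when $|y|\le1$. Recall that $1/r_\infty=1+u^2$, and that $\sigma/r_\infty$ equals the left side of (4).

For (U), suppose first that $|1-2y|\ge u$, and take $w=2$. Then $A\ge1+u^2$ and $B\ge4>\sigma/r_\infty$. Otherwise $(1-u)/2<y<(1+u)/2$, and we take $w=(1-u)/y<2$. Then $A=1+u^2$ and
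$$
B=\frac{2(1-u)}y+(1-u)^2\ge\frac{4(1-u)}{1+u}+(1-u)^2=\frac\sigma{r_\infty}.
$$

For (L), take $y=(1+u)/2$ and $w_0=(1-u)/y$. For $w\le w_0$ we have $B\le\sigma/r_\infty$ by (4). For $w_0\le w\le2$ we have $|1-wy|\le u$, so $A\le1/r_\infty$. ∎

### A.6 Proof of Proposition 2

For $m\ge4$, reject $H_i$ if
$$
\overline p_i\le\min\{m^{-1/2},\ \alpha/(2N_1),\ \alpha/(2N_2)\}.
$$
In parts (a) and (b), respectively, take
$$
N_1=2+2\big|\{j:p_{j2}\le m^{-1/2},\ p_{j1}>1/2\}\big|\qquad\text{and}\qquad N_1=\big|\{j:p_{j2}\le m^{-1/2}\}\big|,
$$
and define $N_2$ by exchanging the columns.

Bogomolov and Heller (2018) prove FWER control for procedures whose rejection sets contain these. Their Theorem 4.1 covers the first choice when all $p$-values are independent. Their Theorem 3.1 covers the second when the two columns are independent. Apply these theorems to the true rows alone, keeping the selection threshold $m^{-1/2}$. Adding the false rows can only increase $N_1$ and $N_2$, so the rule remains valid.

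Now consider the four-type model. In (a),
$$
\mathrm EN_j\le m^{\max\{1/2,\ \kappa,\ \sigma-r\}+o(1)},
$$
and $\sigma-r<1/2$. In (b), $\mathrm EN_j\le m^{\max\{1/2,\kappa,\sigma\}+o(1)}$. A target row has $\overline p_i=m^{-r+o_P(1)}$. By Markov's inequality, under the stated conditions on $r$ it is rejected with probability tending to one. ∎
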